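# Polynomial-query Learnabilities under Every Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a concept class is exactly learnable with queries depends on how its concepts are written, since a learner can afford only hypotheses with short names. We determine the boolean concept classes that are polynomial-query learnable under *every* representation. We do so for all 2032 combinations of Angluin's six queries and their weak versions that can tell any two concepts apart. A class has this property if and only if it has no large subfamily with an explicit pattern, and if and only if it suffices to ask about randomly chosen candidates. The combinations define exactly 306 learnabilities for classes with a given representation, but exactly 50 under every representation. In the latter order, equivalence queries are strictly weaker than each of membership, subset and superset queries. We also show that the random choice cannot always be replaced by a fixed enumeration of the candidates, and we determine the resulting loss up to a constant factor in the exponent.

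## 1 Introduction

A system that discovers a rule by experiments has to describe each experiment in some language. The most informative experiment may concern a hypothesis that is already known to be false, and the language may have no short description of it. It is therefore useful to know when success is due to the rules themselves, and when it is due to a fortunate choice of language.

The exact learning model of Angluin [2] makes this distinction precise. Monomials over $n$ variables, for instance, are learnable using equivalence queries. Suppose, however, that we keep short names only for the monomials with exactly one satisfying assignment. The concepts are the same, but equivalence queries now fail. Superset queries still succeed, and we shall see that no renaming can make them fail.

Learnability under a given representation is well understood. It is characterized by approximate fingerprints for equivalence queries [3, 10], by the generalized teaching dimension for membership queries [15], and by certificates for the two together [15, 16]. Hayashi, Matsumoto, Shinohara and Takeda [14] treated all combinations at once. When the size of the target is known, they showed that a class is learnable exactly when every set of candidates has a short *good query*, which eliminates an inverse polynomial fraction of the set whatever the answer is. Balcázar et al. [5, 6] later gave dimensions for arbitrary query protocols. All these results take the affordable queries as given.

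In this paper, we ask which classes are learnable however they are represented, and how the combinations of queries compare on such classes. To our knowledge, neither question has been considered.

Our answer rests on two observations. The first is that a hostile representation can restrict the learner to asking about the candidates themselves. If most candidates make poor queries, then a sparse sample of them forms a rigid pattern, which we call an *obstruction*. Hence either some representation defeats every learner, or a random candidate is a good query (Theorem 1).

The second is that an obstruction for one query may contain a large obstruction for another. This gives implications that do not come from simulations (Theorems 2 and 3). For example, under every representation, weak subset and weak superset queries have the same power. Also, equivalence queries suffice if and only if subset queries alone suffice and superset queries alone suffice.

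The closest earlier results are the following. Angluin's sunflower and double sunflower [2] are special obstructions, and Theorem 1 is a converse to her lower bound method. For equivalence queries, the size of the largest obstruction is essentially the star number of Hanneke and Yang [12], who proved that it bounds the extended teaching dimension. Given Theorem 1, this yields the implication from equivalence to membership queries in Theorem 2. Maass [17] analyzed the guessing of a random consistent hypothesis against an oblivious environment. Angluin and Dohrn [4] and Braverman et al. [7] showed that every finite class is efficiently learnable using equivalence queries when counterexamples are chosen randomly or symmetrically. Our teacher is unrestricted. Section 5 examines what happens when the teacher also knows the learner's coins.

## 2 Preliminaries

We use the model of [14]. Let $\Sigma=\{0,1\}$. A *concept class* $\mathcal C$ consists of a nonempty family $\mathcal C_n$ of subsets of $\Sigma^n$ for each $n\ge1$. Elements of $\Sigma^n$ are called *points*. A *representation* gives each concept one or more names, which are nonempty strings over a finite alphabet, and no name is shared by two concepts. Let $\mathcal C_{m,n}$ be the set of concepts in $\mathcal C_n$ that have a name of length at most $m$. Then $\log|\mathcal C_{m,n}|=O(m)$, where $\log$ is to base 2.

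A membership query (MEM) asks whether a point belongs to the target $c$. Every other query is *about* a hypothesis $h\in\mathcal C_n$, which the learner must name. The teacher says "Yes" if the set in Table 1 is empty, and otherwise returns any point of it. The weak versions wEQU, wSUB, wSUP, wDIS and wEXH return "No" instead of a point.

**Table 1.** The sets of counterexamples.

| EQU | SUB | SUP | DIS | EXH |
|---|---|---|---|---|
| $(h-c)\cup(c-h)$ | $h-c$ | $c-h$ | $h\cap c$ | $\Sigma^n-(h\cup c)$ |

Complementing all concepts exchanges SUB with SUP and DIS with EXH, and likewise their weak versions. We call this *duality*.

An answer is *consistent* with a concept if it may be given when that concept is the target. Otherwise it *eliminates* the concept. Following [14], a query is *$\delta$-good* for a family $H$ if each answer eliminates at least $\delta|H|$ members of $H$.

The sixteen subsets of $\{\mathrm{DIS},\mathrm{wDIS},\mathrm{EXH},\mathrm{wEXH}\}$ cannot learn even a class of two concepts that contain a common point and miss a common point. We set them aside, and a *combination* $\mathcal Q$ means any of the other $2^{11}-16=2032$ sets of query types. With any combination, two distinct concepts can be told apart by one membership query or one query about one of them.

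**Definition 1.** *A class with a representation is* polynomial-query learnable using $\mathcal Q$ *if some deterministic learner, given $m$ and $n$, identifies every target in $\mathcal C_{m,n}$ with queries and counterexamples of total length polynomial in $m$ and $n$. We denote by $\mathrm{All}(\mathcal Q)$ the set of classes that are polynomial-query learnable using $\mathcal Q$ under every representation.*

The learner and the polynomial may depend on the representation. We place no restriction on computation. The bound $m$ is given to the learner, as in Section 3 of [14]. We return to this assumption after Theorem 1.

## 3 Obstructions

Let $T\subseteq\mathcal C_n$ and $c\in T$. A *private point* of $c$ lies in $c$ and in no other member of $T$. A *private hole* of $c$ lies in every member of $T$ except $c$.

**Definition 2.** *A family $T$ is a* $\mathcal Q$-obstruction *if it has the pattern in Table 2 for every type in $\mathcal Q$. A family with at most one member is regarded as having all patterns. We denote by $s_{\mathcal Q}(V)$ the largest size of a $\mathcal Q$-obstruction contained in $V$, and write $s_\tau$ for a single type $\tau$.*

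**Table 2.** The patterns. Each is inherited by subfamilies.

| Type | Pattern of $T$ |
|---|---|
| MEM | Each point lies in at most $n$ members, or outside at most $n$ members. |
| wEQU | No condition. |
| EQU | Each member has a private point or a private hole. |
| SUB | Each member has a private point. |
| SUP | Each member has a private hole. |
| wSUB, wSUP | No member contains another. |
| DIS | The members have a common point, or are pairwise disjoint. |
| wDIS | The members are pairwise intersecting, or pairwise disjoint. |
| EXH, wEXH | The complements have the pattern of DIS, wDIS, respectively. |

We say that $T$ is *silent* if, for every $h\in T$, every query of $\mathcal Q$ about $h$ has an answer consistent with all of $T-\{h\}$.

**Lemma 1.** *Every $\mathcal Q$-obstruction is silent. Conversely, a silent family has the patterns of all types in $\mathcal Q-\{\mathrm{MEM}\}$ after at most two members are removed.*

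*Proof.* We may assume $|T|\ge2$. For an obstruction, answer EQU, SUB and SUP with the private point or hole, and answer their weak versions with "No". Answer DIS and wDIS with "Yes" if the members are pairwise disjoint. Otherwise answer them with the common point and with "No", respectively. The remaining types are dual.

Conversely, let $T$ be silent, and remove its least and greatest members under inclusion if they exist. Consider the answer about $h$ that is consistent with all other members.

- For EQU, it is a private point or hole of $h$.
- For SUB and wSUB, it is "Yes" only if $h$ is least. Otherwise it is a private point, or it states that no other member contains $h$, respectively.
- For DIS, either all members receive "Yes", or some member receives a point common to all.
- For wDIS, each member meets all the others or none of them, and the two kinds cannot coexist.

The remaining types are again dual. □

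**Lemma 2.** *Let $H\subseteq\mathcal C_n$ with $|H|\ge2$, let $s=s_{\mathcal Q}(H)$, and let $\delta=1/(400s)$. Then either $\mathrm{MEM}\in\mathcal Q$ and some membership query is $\delta$-good for $H$, or for at least half of the members $h\in H$, some query of $\mathcal Q$ about $h$ is $\delta$-good for $H$.*

*Proof.* Put $t=\delta|H|$. If $t\le1$, it suffices that every answer eliminates some member. This holds for a membership query at a point where two members differ. It also holds for (w)EQU about any member, for (w)SUB about any member that is not least, and for (w)SUP about any member that is not greatest. One of these types is in $\mathcal Q$.

Let $t>1$, and suppose that the conclusion fails. Let $U$ be the set of members about which no query of $\mathcal Q$ is $\delta$-good, so that $|U|>|H|/2$. For each $h\in U$ and each query about $h$, fix an answer that eliminates fewer than $t$ members. Together these answers eliminate a set $E(h)$ of fewer than $10t$ members. If $\mathrm{MEM}\in\mathcal Q$, then at each point $x$ some answer eliminates a set $M_x$ of fewer than $t$ members.

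We use the deletion method [1]. Form $S\subseteq U$ by taking each member independently with probability $\rho=1/(20t)$. Call $h\in S$ *spoiled* if

(i) $S$ contains a member of $E(h)-\{h\}$, or

(ii) $\mathrm{MEM}\in\mathcal Q$ and $h\in M_x$ for some $x$ with $|M_x\cap S|>n$.

Given $h\in S$, event (i) has probability at most $10t\rho=1/2$. Event (ii) requires $n$ further members of some $M_x$, so its probability is at most $2^n(t\rho)^n\le1/10$. Thus the set $T$ of unspoiled members has expected size at least
$$\frac25\,\rho|U|>\frac{|H|}{100t}=4s.$$
By (i), $T$ is silent. By (ii), it has the pattern of MEM if $\mathrm{MEM}\in\mathcal Q$. Lemma 1 now gives an obstruction with more than $4s-2>s$ members, a contradiction. □

Lemma 2 suggests the learner in Fig. 1, which does not search for a good hypothesis at all.

```
Algorithm GUESS(V : a family containing the target)
begin
  H := V;
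  while |H| ≥ 2 do
    Choose h uniformly at random from H;
    Ask every query of Q about h;
    if MEM ∈ Q then ask a point that splits H most evenly;
    Remove from H the concepts eliminated by the answers
  endwhile;
  output the member of H
end.
```

**Fig. 1.** Algorithm GUESS. One pass through the loop is a *round*.

**Theorem 1.** *For every combination $\mathcal Q$ and every class $\mathcal C$, the following are equivalent.*

1. *$\mathcal C\in\mathrm{All}(\mathcal Q)$.*
2. *For all $n$ and $V\subseteq\mathcal C_n$, a target in $V$ can be identified with $\mathrm{poly}(n,\log|V|)$ queries of $\mathcal Q$, using hypotheses from $V$ only.*
3. *For all $n$ and $V\subseteq\mathcal C_n$, and for every target in $V$ and every teacher, GUESS$(V)$ takes $\mathrm{poly}(n,\log|V|)$ rounds in expectation.*
4. *$s_{\mathcal Q}(\mathcal C_n)$ is bounded by a polynomial in $n$.*

*Moreover, GUESS$(V)$ always takes $O(s_{\mathcal Q}(V)\log|V|)$ rounds in expectation.*

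*Proof.* (4 implies the others) Let $s=s_{\mathcal Q}(V)$. By Lemma 2, each round multiplies $|H|$ by at most $1-1/(400s)$ with probability at least $1/2$, whatever the teacher does. At most $\lceil400s\ln|V|\rceil$ such rounds can occur. This proves the last assertion and (3). Choosing a good query deterministically proves (2). Applying (2) to $V=\mathcal C_{m,n}$ proves (1), since every hypothesis then has a name of length at most $m$.

(each of the others implies 4) Let $T_n$ be a largest $\mathcal Q$-obstruction in $\mathcal C_n$. Every available membership query, and every available query about a member of $T_n$, has a *default answer* that eliminates at most $n$ members of $T_n$. Against default answers, a learner whose hypotheses lie in $T_n$ needs at least $(|T_n|-1)/n$ queries. Thus (2) implies
$$|T_n|\le\mathrm{poly}(n,\log|T_n|).\tag{$*$}$$

Assume (1). Name the members of $T_n$ by strings $0^n10u$ with $|u|=\lceil\log|T_n|\rceil$. Name the other members of $\mathcal C_n$ by strings $0^n11u$ with $|u|\ge|T_n|$. Give the learner $m=n+2+\lceil\log|T_n|\rceil$. Against default answers, it either asks $(|T_n|-1)/n$ queries or writes a name longer than $|T_n|$. Again $(*)$ follows.

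Assume (3), and let $|T_n|\ge4$. Let the teacher give the default answer whenever it is correct. A round of default answers eliminates at most $n+1$ members. For any fixed coins, at least half of the targets therefore keep GUESS$(T_n)$ running for $\lfloor|T_n|/(2n+2)\rfloor$ rounds. Averaging over the targets gives $(*)$.

Finally, $(*)$ bounds $|T_n|$ by a polynomial in $n$ when $\log|T_n|\le n$, and by a constant otherwise. □

If $\mathcal Q$ contains EQU or wEQU, the learner need not know $m$. It can double a guess for $m$ and test each outcome, as in [14]. Since wEQU imposes no pattern, adding it to a combination never changes $\mathrm{All}(\mathcal Q)$.

If $\mathrm{MEM}\notin\mathcal Q$, the bounds on the number of queries do not involve the domain. For any class over any domain, therefore, either every subclass of $N$ concepts is learnable by its own hypotheses with $O(\log N)$ queries, or for each $N$ some such subclass needs $N-1$ queries.

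For monomials, a member with a private hole has a literal that no other member has. Hence $s_{\mathrm{SUP}}\le2n$, which proves the claim in the introduction.

The *star number* [12] of a family is the largest $r$ for which there are points $x_1,\dots,x_r$ and members $h_0,\dots,h_r$ such that, on these points, each $h_i$ with $i\ge1$ differs from $h_0$ exactly at $x_i$. Such $h_1,\dots,h_r$ have the pattern of EQU. Conversely, any member of a family with that pattern can serve as $h_0$ for the others. So the star number is within one of $s_{\mathrm{EQU}}$. We also have
$$\max(s_{\mathrm{SUB}},s_{\mathrm{SUP}})\le s_{\mathrm{EQU}}\le s_{\mathrm{SUB}}+s_{\mathrm{SUP}}.$$

**Corollary 1.** *$\mathrm{All}(\{\mathrm{EQU}\})=\mathrm{All}(\{\mathrm{SUB}\})\cap\mathrm{All}(\{\mathrm{SUP}\})$, and this is the set of classes with polynomial star number.*

## 4 Comparing Combinations

Let $\preceq$ be the preorder on query types generated by
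$$\begin{aligned}
&\mathrm{wEQU}\prec\mathrm{wSUB}\approx\mathrm{wSUP}\prec\mathrm{EQU}\prec\mathrm{MEM},\\
&\mathrm{wEQU}\prec\mathrm{wDIS}\prec\mathrm{DIS}\prec\mathrm{SUP},\qquad \mathrm{EQU}\prec\mathrm{SUP},\\
&\mathrm{wEQU}\prec\mathrm{wEXH}\prec\mathrm{EXH}\prec\mathrm{SUB},\qquad \mathrm{EQU}\prec\mathrm{SUB},
\end{aligned}$$
where $\approx$ means that $\preceq$ holds in both directions. Let ${\downarrow}\mathcal Q$ be the set of types $\tau$ with $\tau\preceq\tau'$ for some $\tau'\in\mathcal Q$.

**Theorem 2.** *$\mathrm{All}(\mathcal Q)\subseteq\mathrm{All}(\mathcal Q')$ if and only if $\mathcal Q\subseteq{\downarrow}\mathcal Q'$. There are exactly 50 different sets $\mathrm{All}(\mathcal Q)$.*

*Proof.* (if part) Consider a generating relation $\tau\preceq\tau'$. We show that a family $T$ with the pattern of $\tau'$ has a subfamily of size at least $(|T|-1)/(2n)$ with the pattern of $\tau$. Up to duality, only three cases are not immediate from Table 2.

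*From EQU to wSUB.* At least half of the members have a private point, or at least half have a private hole. In that half, no member contains another.

*From SUP to DIS.* Remove one member. Its private hole is a common point of the rest.

*From MEM to EQU.* At each point, fix a value from which at most $n$ members deviate. All members $c$, with at most one exception, deviate at some point $x_c$. Join each such $c$ to the other members that deviate at $x_c$. This graph has average degree at most $2n-2$. By Turán's theorem [1], it has an independent set of size at least $(|T|-1)/(2n-1)$. In that set, $x_c$ is a private point or hole of $c$.

Patterns are inherited by subfamilies, so a constant number of these steps turns a $\mathcal Q'$-obstruction into a ${\downarrow}\mathcal Q'$-obstruction. Hence $s_{\mathcal Q'}(\mathcal C_n)\le\mathrm{poly}(n)\,s_{\mathcal Q}(\mathcal C_n)$, and Theorem 1 applies.

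(only if part) Let $\tau\in\mathcal Q-{\downarrow}\mathcal Q'$. Then $\tau\ne\mathrm{wEQU}$. It suffices to give a class of exponential size for which $s_\tau$ is polynomial, while the whole of $\mathcal C_n$ has the pattern of every type $\tau'$ with $\tau\not\preceq\tau'$.

For $n<6$, take a single concept. For $n\ge6$, let $k=\lfloor n/3\rfloor$, and let $i,j$ range over $0,\dots,2^k-1$. Choose distinct points $a,b,b',x_i,y_i,z_1,\dots,z_k$, and $e_{ij}=e_{ji}$ for $i\ne j$. Let $Y$ be the set of all $y_i$, and let
$$d_i=\{a,x_i\}\cup(Y-\{y_i\}).$$
The $d_i$ form Angluin's double sunflower [2], which has all the patterns. By a theorem of Erdős [8], there is a graph $\Gamma$ on the indices with no clique or independent set of size $2k$. Table 3 defines $\mathcal C_n=\{c_i\}$.

**Table 3.** The separating classes.

| $\tau$ | $c_i$ | Bound on $s_\tau$ |
|---|---|---|
| wSUB | $\{x_j:j\le i\}$ | $1$ |
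| EQU | $\{x_j:j\le i\}\cup\{y_j:j\ge i\}$ | $2$ |
| MEM | $d_i\cup\{z_l:\text{bit }l\text{ of }i\text{ is }1\}$ | $nk+1$ |
| SUP | $\{a,x_i\}$ | $2$ |
| DIS | $\{x_i\}\cup\{e_{ij}:j\ne i\}$ | $2$ |
| wDIS | $\{x_i\}\cup\{e_{ij}:ij\in\Gamma\}$ | $2k$ |

We check the bounds in order.

- The first class is a chain.
- In the second, a member whose index lies between those of two others has no private point or hole.
- In the third, the pattern of MEM allows at most $n$ deviating members at each $z_l$, and at most one member deviates at none of them.
- In the fourth, the only point shared by two members is $a$.
- In the fifth, any two members meet and no three do.
- In the sixth, the intersection graph is $\Gamma$.

We next check the patterns. In every row all members miss $b$, which gives EXH and wEXH. The first four rows have a common point, which gives DIS and wDIS, and the fifth is pairwise intersecting. From the second row on, no member contains another. From the third row on, $x_i$ is a private point. The third row has private holes $y_i$. The last three rows have the pattern of MEM. These are all the required patterns, and duality supplies the other types $\tau$.

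(counting) The sets ${\downarrow}\mathcal Q$ are the nonempty downward closed sets of types. If such a set contains neither SUB nor SUP, it has 4 possible heights in the first chain and 3 in each of the others, giving 36 sets. If it contains exactly one of them, only MEM and the height in one chain remain free, giving $2\cdot2\cdot3=12$ sets. If it contains both, only MEM remains free, giving 2 sets. The total is 50. □

For comparison, we show that only the evident simulations hold when the representation is given. Let $\mathrm{cl}(\mathcal Q)$ be obtained from $\mathcal Q$ by adding wEQU, the weak versions of the types in $\mathcal Q$, and also EQU if both SUB and SUP are in $\mathcal Q$.

**Theorem 3.** *Every class with a representation that is polynomial-query learnable using $\mathcal Q$ is also polynomial-query learnable using $\mathcal Q'$ if and only if $\mathcal Q\subseteq\mathrm{cl}(\mathcal Q')$. The combinations define exactly 306 such learnabilities.*

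*Proof.* (if part) Only wEQU needs an argument. Run the learner within its polynomial bound, answering "No" to each wEQU query without asking the teacher. The target is either the output or one of the refused hypotheses. Among those that lie in $\mathcal C_{m,n}$, find it by telling two apart at a time.

(only if part) Let $\tau\in\mathcal Q-\mathrm{cl}(\mathcal Q')$. We give all concepts below names of length $O(n)$. For $\tau=\mathrm{MEM}$, use the third class in Table 3.

Otherwise, let $X$ be the set of all $x_i$, and let $X_l$ consist of those $x_i$ for which bit $l$ of $i$ is 1. If $\tau\neq\mathrm{EQU}$, then up to duality we take the concepts $d_i$ together with the following extra concepts.

| $\tau$ | SUP | wSUP | DIS | wDIS |
|---|---|---|---|---|
| Extra concepts | $\{a,b\}\cup Y$ | $\{a,b\}\cup Y\cup X_l$ for all $l$ | $\{b\}\cup X$ | $\{b\}\cup X_l$ for all $l$ |

If the target is $d_i$, then the queries of type $\tau$ about the extra concepts reveal $i$. At most $k+1$ candidates remain after these queries, so the class is learnable using $\mathcal Q$.

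On the other hand, each query of $\mathcal Q'$ about an extra concept has an answer consistent with all $d_i$. It is $b$ for EQU and SUB, $b'$ for EXH, $a$ for whichever of DIS and SUP is available, and "No" for the available weak queries. Since the $d_i$ form an obstruction, exponentially many queries are needed.

If $\tau=\mathrm{EQU}$, we may assume by duality that $\mathrm{SUP}\notin\mathcal Q'$. Take the $\mathcal Q'$-obstruction formed by the concepts $\{a,x_i\}$, and add $\{a\}$. An equivalence query about $\{a\}$ identifies the target. Every query of $\mathcal Q'$ about $\{a\}$ has an answer consistent with the whole obstruction.

(counting) Each of SUB, SUP, DIS and EXH is absent, weak, or present in full. MEM is free, and EQU is free unless SUB and SUP are both present. This gives $2\cdot(8\cdot2+1)\cdot9=306$ closed sets. □

## 5 Fixed Enumerations

In this section, $\mathcal Q$ contains wEQU and does not contain MEM. A wrong hypothesis is then eliminated in its own round. Thus GUESS amounts to shuffling $V$ secretly and always choosing the first remaining candidate.

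We ask whether the shuffle can be fixed in advance. Given a list of the members of $V$, let ENUM be the variant of GUESS that chooses the first member of $H$ in the list. This is identification by enumeration in the sense of Gold [11].

**Theorem 4.** *Let $V\subseteq\mathcal C_n$, $N=|V|\ge2$, $s=s_{\mathcal Q}(V)$ and $\beta=15n+\lceil\log N\rceil$.*

1. *If $\mathcal Q=\{\mathrm{wEQU},\mathrm{EQU}\}$, then for some list ENUM always halts within $(6ns+1)\lceil\log N\rceil$ rounds.*
2. *For every $\mathcal Q$, there is a list for which ENUM always halts within $96s(4\beta)^2\,2^{\sqrt{2\log N\log(4\beta)}}$ rounds.*
3. *Suppose that $\mathcal Q$ contains SUB and SUP. For infinitely many $n$, there is a family $V$ with $s\le n$ and $n^{\Omega(1)}\le\log N\le n$ such that, for every list, some teacher forces $2^{\Omega(\sqrt{\log N\log n})}$ rounds.*

*Proof.* For the upper bounds we take a uniformly random list and argue as for $\varepsilon$-nets [13]. For fixed nonempty $H'\subseteq H$, the probability that $H'$ misses the first $w$ members of $H$ is at most $(1-|H'|/|H|)^w$. If $|H|<w$, the first $w$ members mean all of $H$.

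(1) Until the learner halts, $H$ consists of the members of $V$ that agree with some labelled points. Take a minimal such set of labelled points. For each of them, some member of $V$ disagrees with it alone. These members have the pattern of EQU, so there are at most $s$ labelled points. Hence there are at most $(2^{n+1}+1)^s\le2^{3ns}$ possible sets $H$.

By a union bound, some list has the following property. For any two possible sets $H'\subseteq H$ with $|H'|>|H|/2$, the set $H'$ contains one of the first $6ns+1$ members of $H$. Unless the learner halts, that many rounds eliminate all those members, and so they halve $H$.

(2) Call a sequence of distinct concepts a *ladder* if every query of $\mathcal Q$ about each of them has an answer consistent with all the later ones. The hypotheses of a run form a ladder in list order.

Within a given set, the members that can begin a ladder through the whole set form a silent family. By Lemma 1 there are at most $s+2\le3s$ of them. Thus a set of $\ell$ concepts can be ordered as a ladder in at most $(3s)^\ell$ ways. For a fixed $H$, the probability that its first $w$ members contain a ladder of length $\ell$ in list order is at most
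$$\binom w\ell\frac{(3s)^\ell}{\ell!}\le\left(\frac{3e^2sw}{\ell^2}\right)^{\ell}.$$
This is at most $2^{-\ell}$ when $w=\ell^2/(48s)$.

Divide the run into phases $j=1,2,\dots$ of $\ell_j=48s(4\beta)^{j+1}$ rounds, and put $w_j=\ell_j^2/(48s)$. A hypothesis together with its answers has at most $2^\beta$ possible values. At most $\ell_j/(2\beta)$ rounds precede phase $j$. Hence, over all lists, there are at most $2^{\ell_j/2}$ possibilities for the candidate set $H$ at the start of the phase. There are at most $2^{2\beta\ell_j}$ possibilities for the pair $(H,H')$, where $H'$ is the candidate set at its end. Consider two bad events.

- For some possible $H$, its first $w_j$ members contain a ladder of length $\ell_j$ in list order. This has probability at most $2^{-\ell_j/2}$.
- For some possible pair with $|H'|\ge|H|/(4\beta)^j$, the set $H'$ misses the first $w_j$ members of $H$. This has probability at most $2^{2\beta\ell_j}e^{-4\beta\ell_j}$.

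The sum of these probabilities over all $j$ is less than one. Fix a list for which no bad event occurs. If phase $j$ is completed, its last hypothesis lies beyond the first $w_j$ members of $H$. These members have all been eliminated, so $|H'|<|H|/(4\beta)^j$.

Completing $J$ phases would thus leave fewer than $N(4\beta)^{-J^2/2}$ candidates. This is impossible for $J=\lceil\sqrt{2\log N/\log(4\beta)}\,\rceil$. The number of rounds is therefore at most $2\ell_J$, which is within the stated bound.

(3) Let $J\ge2$, and put
$$\lambda_j=J^j,\qquad G=(J+1)^2,\qquad M=\prod_{j=0}^{J}2\lambda_j^2,\qquad n=\lceil2G\log M\rceil.$$
The concepts are $c_{g,i}$, with *row* $g\in\{1,\dots,G\}$ and *column* $i\in\{1,\dots,M\}$. For every tuple $(Z_1,\dots,Z_G)$ of possibly empty intervals of columns, take one point, and put it in $c_{g,i}$ exactly when $i\in Z_g$. There are at most $M^{2G}\le2^n$ tuples. All other points belong to no concept.

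A member lying between two others of the same row has no private hole, so $s\le2G\le n$. We have $\log N=\Theta(J^2\log J)$ and $n=\Theta(J^4\log J)$. It therefore suffices to force $J^J$ rounds.

Fix a list. We first plan sets $S_0,\dots,S_J$ of hypotheses. Initially every row $g$ is *unused*, and its interval $I_g$ is the whole row. Stage $j$ is planned as follows.

- In each unused row, mark the $\lambda_j^2$ members of $I_g$ that come first in the list. Select the $J+1$ rows whose last marked member comes earliest. Let $t_j$ be the latest position of a marked member in a selected row.
- By the Erdős–Szekeres theorem [9], each selected row has $\lambda_j$ marked members whose columns are monotone in list order. Let $S_j$ consist of these $(J+1)\lambda_j$ concepts. The selected rows become used.
- In each row still unused, fewer than $\lambda_j^2$ members of $I_g$ have position at most $t_j$. Replace $I_g$ by a longest subinterval containing none of them.

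The last step keeps at least a fraction $1/(2\lambda_j^2)$ of $I_g$. So $|I_g|\ge\prod_{r=j}^J2\lambda_r^2$ before stage $j$, and the plan can be carried out. Let $A_j$ be the union of $S_j$ and the intervals of the rows still unused after stage $j$. Then $S_j$ precedes the rest of $A_j$ in the list, and $A_{j+1}\subseteq A_j-S_j$.

When the learner asks about $h=c_{g,i}\in S_j$, the teacher answers as follows.

*For SUP*, let $Z_g$ consist of all columns strictly on that side of $i$ where the later members of $S_j$ in row $g$ lie. Let $Z_g$ be empty if there are no such members, and let all other intervals be full. This point lies outside $h$, and it eliminates only the part of row $g$ outside $Z_g$.

*For SUB*, let $Z_g=\{i\}$, and let the intervals of the other used rows be empty. This point lies in $h$. Besides $h$, it eliminates one interval of the teacher's choice from each unused row. For $j<J$, the complement of $A_{j+1}$ in an unused row consists of at most $\lambda_{j+1}+1\le|S_j|$ intervals. The teacher eliminates exactly these in the course of stage $j$.

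*For any other available query*, the teacher answers EQU as for SUP, DIS with the tuple of full intervals, EXH with the tuple of empty intervals, and weak queries with "No". These answers eliminate nothing further, since no concept contains another.

In stage 0, each answer to SUP eliminates a whole row, so the learner chooses exactly the members of $S_0$. The candidate set is then $A_1$. Inductively, from the candidate set $A_j$ with $j<J$, the learner chooses exactly the members of $S_j$ and is left with $A_{j+1}$. Take the last member of $S_J=A_J$ as the target. All answers are consistent with it, and the final stage alone has $|S_J|-1\ge J^J$ rounds. □

Superset queries alone suffice for GUESS on this family. It is the additional answers to subset queries that allow the teacher to steer ENUM.

The same family shows that the bound $O(s\log|V|)$ in Theorem 1 cannot be improved in general. Let $\mathcal Q=\{\mathrm{SUP}\}$. The teacher can answer each query so that only its own row is affected and at least half of that row's candidates, rounded down, remain. All rows but one must be emptied. Hence every learner with hypotheses in $V$ needs $(G-1)\log M=\Omega(s\log|V|)$ queries.

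## 6 Conclusion

A class is polynomial-query learnable under every representation exactly when its obstructions are of polynomial size, and then a random candidate serves as a good query. This requirement reduces 306 learnabilities to 50, and their order is determined by the order of the single query types.

Two questions remain. Theorem 4 does not determine every combination for which a fixed enumeration loses only a polynomial factor. It would also be interesting to consider only those representations in which an operation such as union increases the length of names moderately. The corresponding order lies between those of Theorems 2 and 3.
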